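# Rational neural networks of width one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational neural networks approximate ReLU to accuracy $\epsilon$ with $\mathcal O(\log\log(1/\epsilon))$ parameters, an efficiency usually attributed to the composition of low-degree rational functions. We ask what composition achieves on its own. We prove that a rational network of width one needs $\Theta(\log(1/\epsilon)^2)$ layers to approximate ReLU, $|x|$, or $x^{1/p}$. This is the order of the parameter count of a single rational function without any composition. For ReLU, a second node per layer gives an exponential saving. The lower bound follows from a strengthening of Newman's lower bound for $|x|$, in which the degree is replaced by the number of distinct critical values. The matching upper bound uses activation functions of type at most $(3,2)$ without real poles.

## 1 Introduction

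A classical theorem of Newman states that the least degree of a rational function within $\epsilon$ of $|x|$ on $[-1,1]$ is of order $\log(1/\epsilon)^2$ [14]. Telgarsky used Newman's approximants to compare rational functions with ReLU networks [16]. Boullé, Nakatsukasa, and Townsend then showed that a network with low-degree rational activation functions approximates $\mathrm{ReLU}(x)=\max(x,0)$ with size $\Theta(\log\log(1/\epsilon))$ [3]. Gawlik and Nakatsukasa obtained the same upper bound for $p$th roots [8], and Tang and Townsend proved bounds polynomial in $\log\log(1/\epsilon)$ for many smooth activation functions [15].

The usual explanation is that degrees multiply under composition while parameter counts add. For the sign function this is the whole story, since Zolotarev's best approximants of degree $3^k$ are compositions of $k$ functions of type $(3,2)$ [13]. The constructions for ReLU and for roots contain a further ingredient: they combine the output of a layer with the original input. For ReLU this happens only once, in the final product $x(1+Z(x))/2$, where $Z$ is a Zolotarev function.

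In this work, we ask whether that one product can be avoided. In other words, how well does a network with a single node per layer approximate ReLU? Counting degrees, as in [3], gives only the lower bound $\Omega(\log\log(1/\epsilon))$, and we are not aware of a better one or of any quantitative upper bound. In Section 3, we show that the answer is $\Theta(\log(1/\epsilon)^2)$. The obstruction is that a composition of $L$ low-degree maps has only $\mathcal O(L)$ distinct critical values, even when its degree is exponential in $L$. The longer proofs are in the Supplementary Material.

## 2 Rational networks of width one

A rational function has type at most $(3,2)$ if its numerator and denominator have degrees at most $3$ and $2$. Weights and biases can be absorbed into such activation functions. A network of width one and depth $L$ is therefore a composition
$$R=r_L\circ\cdots\circ r_1 \tag{1}$$
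of nonconstant real rational functions. We call (1) a *chain*. Our lower bounds allow layers of any degree, with arbitrary coefficients and poles.

Gawlik and Nakatsukasa call such compositions *pure* [8]. Their approximants to the sector function are pure, while their approximants to $x^{1/p}$ reuse $x$ at every step. Narrow networks with other activation functions have mostly been studied through the minimal width for universal approximation [9, 10]. Here the width is sufficient for approximation, and the question is the rate.

Let $\operatorname{cv}(R)$ be the number of distinct critical values of $R$ on the Riemann sphere.

**Lemma 1.** *Nonconstant rational functions satisfy $\operatorname{cv}(f\circ g)\le \operatorname{cv}(f)+\operatorname{cv}(g)$. In particular, the chain (1) satisfies $\operatorname{cv}(R)\le 2\sum_j(\deg r_j-1)$.*

**Proof.** A critical value of $f\circ g$ is a critical value of $f$ or the image under $f$ of a critical value of $g$. A map of degree $d$ has at most $2d-2$ critical points. ∎

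Bishop and Lazebnik study where the critical values of rational approximants can be placed [2]. We bound their number from below. The method comes from complex dynamics. It is a quantitative form of Thurston's contraction principle for quadratic differentials [6], combined with a dimension count as in Epstein's proof of the Fatou–Shishikura inequality [7].

The closest argument that we know appears in the recent preprint [4]. There, a differential whose pushforward acquires no new poles limits how close an iterate can be to the identity near an indifferent fixed point. In our setting no fixed point is given, the map is known only on a real interval, and the estimate must be uniform over maps of all degrees and sharp in the number of critical values.

## 3 Theoretical results on networks of width one

Our main theorem determines the optimal size of a chain as $\epsilon\to0$. The implied constants depend only on the target function.

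**Theorem 2.** *Let $f$ be ReLU or $|x|$ on $[-1,1]$, or $x^{1/p}$ on $[0,1]$ for an integer $p\ge2$.*

1. *Every rational function $R$ with $\|R-f\|_\infty\le\epsilon$, whatever its degree, satisfies*
$$\operatorname{cv}(R)=\Omega(\log(1/\epsilon)^2).$$
*Hence, every chain with this accuracy satisfies $\sum_j(\deg r_j-1)=\Omega(\log(1/\epsilon)^2)$.*
2. *There is a chain $R$ with $\|R-f\|_\infty\le\epsilon$ that has $\mathcal O(\log(1/\epsilon)^2)$ layers, each of type at most $(3,2)$ and without real poles.*

The construction of [3, Lemma 1] fits in width two. One node per layer computes $Z$, the other carries $x$, and a last layer forms a product using $4uv=(u+v)^2-(u-v)^2$. The optimal numbers of parameters for approximating ReLU thus compare as follows.

| Architecture | Parameters | Source |
|---|---|---|
| One rational function | $\Theta(\log(1/\epsilon)^2)$ | [14] |
| Width one, any depth | $\Theta(\log(1/\epsilon)^2)$ | Theorem 2 |
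| Width two, any depth | $\Theta(\log\log(1/\epsilon))$ | [3] |

### 3.1 Approximation by rational functions with few critical values

An exact statement shows why critical values are relevant. Suppose that $\deg R\ge2$ and that $R(z)-z$ has a zero of order $m+1\ge2$. By a theorem of Fatou, each of the $m$ immediate parabolic basins at this point contains a critical value [12, §10]. The order of contact between $R$ and the identity is therefore at most $\operatorname{cv}(R)+1$, regardless of the degree.

Since ReLU equals the identity on $[0,1]$, we need a stable version of this fact. The next theorem says that a map with few critical values cannot follow the identity along an interval without following it around a full circle.

**Theorem 3.** *There are absolute constants $0<\gamma\le1/20$ and $n_0$ with the following property. Let $n\ge n_0$ and $5\le T\le\gamma n$. Let $R$ be a rational function such that*
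$$\operatorname{cv}(R)\le\gamma Tn,\qquad \max_{x\in[e^{-T},1]}|R(x)-x|\le e^{-n}.$$
*Then, there is a radius $t\in[e^{-T},1]$ such that $\max_{|z|=t}|R(z)-z|\le e^{-n/5}$.*

The circle passes through $-t$, where ReLU and $|x|$ differ from the identity. Taking $T=\gamma n$ gives the lower bound of order $n^2$. The same theorem applies to other targets.

**Corollary 4.** *Let $R$ be a real rational function with $\|R-f\|_\infty\le\epsilon$.*

1. *If $f$ is Leaky ReLU with negative-side slope different from $1$, or ELU (equal to $e^x-1$ for $x<0$), on $[-1,1]$, then $\operatorname{cv}(R)=\Omega(\log(1/\epsilon)^2)$.*
2. *If $f=x^{1/p}$ on $[\ell,1]$, with $p\ge2$ an integer and $\epsilon^{\gamma/2}\le\ell\le e^{-5}$, then $\operatorname{cv}(R)=\Omega(\log(1/\ell)\log(1/\epsilon))$, uniformly in $\ell$.*
3. *If $f=x^\alpha$ on $[0,1]$ for any real $0<\alpha<1$, then $\operatorname{cv}(R)=\Omega(\log(1/\epsilon))$.*

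The second statement shows that the obstruction persists when the target is analytic on the interval. An iteration $x_{k+1}=r_k(x_k)$ of bounded degree that starts at $x_0=x$ converges at best linearly to $\sqrt x$ in the uniform norm on $[\ell,1]$, however the maps $r_k$ are chosen. Newton's iteration, which reuses $x$, converges quadratically.

### 3.2 Approximation of ReLU by networks of width one

The construction has two stages. The first iterates a single activation function. This flattens the negative axis but distorts the positive axis in a way that is periodic in $\log x$. To describe the distortion, let $\mathcal D$ be the group of real analytic maps $\varphi:\mathbb R\to\mathbb R$ with $\varphi'>0$ and $\varphi(s+2\pi)=\varphi(s)+2\pi$. We write $r^{\circ k}$ for the $k$th iterate of $r$.

**Lemma 5.** *Let $\alpha>0$. There exist $\lambda>1$, $\varphi\in\mathcal D$, and an increasing function $r$ of type $(3,2)$ without real poles such that $\Psi_N(x)=\lambda^{-\alpha N}r^{\circ 2N}(\lambda^{-N}x)$ satisfies, for each fixed $B>0$,*
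$$|\Psi_N(x)|\le\lambda^{-\alpha N}\ \text{ on }[-\lambda^N,0],\qquad \Psi_N(x)=e^{\alpha\varphi(\log x)}+\mathcal O(\lambda^{-N}+\lambda^{-\alpha N})\ \text{ on }(0,B].$$

The second stage removes the distortion. We call a layer $b$ *tame* if it has type at most $(3,2)$, has no real poles, is increasing on $\mathbb R$, and satisfies $|b(x)|\le2|x|$ there.

**Proposition 6.** *Let $\varphi\in\mathcal D$. For every large integer $n$, there is a chain $H$ of $\mathcal O(n^2)$ tame layers such that*
$$\max_{|s|\le n}|\log H(e^s)-\varphi^{-1}(s)|=\mathcal O(e^{-n}).$$

The chain spends $\mathcal O(n)$ layers on each of $\mathcal O(n)$ periods. Its coefficients come from a Newton scheme on shrinking strips, a technique that we borrow from Arnold's work on circle maps [1]. Correcting a residual by further compositions is also the principle of the Solovay–Kitaev algorithm [5]. Combining the two stages gives the following result.

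**Theorem 7.** *For every $\alpha>0$, there is a chain of $\mathcal O(\log(1/\epsilon)^2)$ increasing layers, of type at most $(3,2)$ and without real poles, that is within $\epsilon$ of $\mathrm{ReLU}(x)^\alpha$ on $[-1,1]$.*

The second part of Theorem 2 follows by taking $\alpha=1$ or $\alpha=1/p$. For $|x|$, we take $\alpha=1/2$ and add the first layer $x\mapsto x^2$.

## 4 Conclusions

For ReLU, the absolute value, and $p$th roots, composition alone saves at most a constant factor in the number of parameters over classical rational approximation. Doubly exponential convergence requires a point where two branches of the network merge, and for ReLU one such point suffices.

Several questions remain. For $x^\alpha$ with $0<\alpha<1$ and $1/\alpha$ not an integer, our bounds leave a gap between $\log(1/\epsilon)$ and $\log(1/\epsilon)^2$. We have not optimized $\gamma$, and it would be interesting to know the sharp constant in the first part of Theorem 2.

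## Broader Impact

This work is theoretical and contains no experiments. It may inform the design of narrow architectures and of iterations for matrix functions. The results are asymptotic and say nothing about training or rounding errors.

## References

[1] V. I. Arnold. Small denominators I: Mappings of the circle onto itself. *Izv. Akad. Nauk SSSR Ser. Mat.*, 25:21–86, 1961.

[2] C. J. Bishop and K. Lazebnik. A geometric approach to polynomial and rational approximation. arXiv:2301.02888, 2023.

[3] N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. In *NeurIPS*, 2020.

[4] *Brjuno optimality and small cycles for rational maps and meromorphic functions of finite type.* arXiv:2612.29380, 2026.

[5] C. M. Dawson and M. A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Inf. Comput.*, 6:81–95, 2006.

[6] A. Douady and J. H. Hubbard. A proof of Thurston's topological characterization of rational functions. *Acta Math.*, 171:263–297, 1993.

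[7] A. L. Epstein. Infinitesimal Thurston rigidity and the Fatou–Shishikura inequality. arXiv:math/9902158, 1999.

[8] E. S. Gawlik and Y. Nakatsukasa. Approximating the $p$th root by composite rational functions. *J. Approx. Theory*, 266:105577, 2021.

[9] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[10] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020.

[11] B. Ya. Levin. *Distribution of Zeros of Entire Functions.* American Mathematical Society, 1964.

[12] J. Milnor. *Dynamics in One Complex Variable.* Princeton University Press, 3rd edition, 2006.

[13] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Rev.*, 58:461–493, 2016.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

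[15] M. Tang and A. Townsend. Rational neural networks have expressivity advantages. In *ICML*, 2026. arXiv:2602.12390.

[16] M. Telgarsky. Neural networks and rational functions. In *ICML*, 2017.

## A Supplementary Material

### A.1 Deferred proofs of Section 3.1

We use Cartan's minimum modulus theorem in the following form [11, Chapter I, Theorem 11].

**Theorem 8 (Cartan).** *There is an absolute constant $C_1$ such that the following holds. If $G$ is holomorphic on $|s|\le22$, with $G(0)=1$ and $|G|\le M$, then $|G(s)|\ge M^{-C_1}$ for all $|s|\le4$ outside a family of discs whose radii sum to at most $1/2$.*

**Proof of Theorem 3.** Let $0<\gamma\le1/20$ be a constant to be fixed at the end, and let $n$ be large in terms of $\gamma$. Set
$$\epsilon=e^{-n},\qquad X=e^{\gamma n},\qquad \rho=X^{-2}.$$
Then $e^{-T}\ge1/X$, and every fixed power of $n$ is $o(X)$. We write $A\lesssim B$ if $A\le X^CB$ for an absolute constant $C$ *that does not depend on $\gamma$*. We denote by $D(w,r)$ the disc of center $w$ and radius $r$. Integrals over planar sets are taken with respect to area.

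Let $V\subset\mathbb C$ consist of the finite critical values of $R$, together with $R(\infty)$ if it is finite. On any disc that avoids $V$, all inverse branches of $R$ are holomorphic and univalent. Put $m=|V|+3$, so that $m\le2\gamma Tn\le n^2$.

*Step 1: Inverse branches near the interval.* Let $a\in[e^{-T},1/2]$ satisfy $\operatorname{dist}(a,V)\ge4\rho$. Let $g$ be the inverse branch on $D(a,4\rho)$ that maps $b=R(a)$ to $a$. We claim that
$$|g(a)-a|\le2\epsilon,\qquad |g'(a)-1|\lesssim\epsilon^{1/2},\qquad |1/R'(a)-1|\lesssim\epsilon^{1/2}. \tag{2}$$

Put $h=\epsilon^{1/2}=o(\rho)$. The function $R$ maps $[a,a+h]$ into $D(a,2h)$, so $g(R(x))=x$ on this interval by uniqueness of path lifting. Koebe's distortion theorem gives $g'=g'(b)(1+\mathcal O(h/\rho))$ on $D(a,2h)$. Integrating along the segment from $R(a)$ to $R(a+h)$, we obtain
$$h=g'(b)\,(h+\mathcal O(\epsilon))\,(1+\mathcal O(h/\rho)).$$
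Hence $g'=1+\mathcal O(h/\rho)$ on $D(a,2h)$. Since $g'(b)=1/R'(a)$ and $|a-b|\le\epsilon$, this proves (2).

*Step 2: An almost invariant quadratic differential.* Take $m$ points whose logarithms are equally spaced in $[-T+2,-2]$. The spacing is at least $T/(5m)\ge1/(10\gamma n)$. Moving each point by at most $10m\rho$, we obtain real points $a_1,\dots,a_m$ at distance at least $4\rho$ from $V$. Their logarithms have moved by $\mathcal O(n^2/X)$, so
$$|\log a_i-\log a_j|\ge 1/Y\quad (i\ne j),\qquad Y=12\gamma n. \tag{3}$$
In particular, the points $b_j=R(a_j)$ are distinct and lie outside $V$.

For complex coefficients with $\sum c_j=\sum c_ja_j=0$, define
$$Q(z)=\sum_{j=1}^m\frac{c_j}{z-a_j},\qquad \widetilde Q(w)=\sum_i Q_i(w),\qquad Q_i=(Q\circ g_i)\,(g_i')^2,$$
where $g_i$ runs over the local inverse branches of $R$. Since $Q(z)=\mathcal O(z^{-3})$ at infinity, $Q$ is integrable. A change of variables gives
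$$\int_{\mathbb C}\sum_i|Q_i|=\int_{\mathbb C}|Q|. \tag{4}$$

Thus $\widetilde Q$ is integrable and holomorphic outside $V\cup\{b_1,\dots,b_m\}$. It therefore has at most simple poles and is $\mathcal O(w^{-3})$ at infinity. Its residue at $b_j$ is $c_j/R'(a_j)$. Its residues on $V$ are $m-3$ linear forms on our $(m-2)$-dimensional space of coefficients. We choose coefficients that annihilate these forms, normalized by $\max_j|c_j|=1$. Then,
$$\widetilde Q(w)=\sum_{j=1}^m\frac{c_j/R'(a_j)}{w-b_j}.$$

It follows that
$$\int_{\mathbb C}|Q|\lesssim1,\qquad \int_{\mathbb C}|Q-\widetilde Q|\lesssim\epsilon^{1/2}. \tag{5}$$
Indeed, on $|w|\le3$ we estimate term by term, using (2) and
$$\int_{|w|\le3}\frac1{|w-a_j|}=\mathcal O(1),\qquad\int_{|w|\le3}\left|\frac1{w-a_j}-\frac1{w-b_j}\right|=\mathcal O(\epsilon\log(1/\epsilon)).$$
On $|w|\ge3$ we apply the maximum principle to $w^3Q$ and $w^3(Q-\widetilde Q)$, which are bounded at infinity.

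*Step 3: A circle on which $Q$ is not too small.* Let $a$ be a pole whose coefficient has modulus one. Let $P$ be the set of points $\log(a_j/a)+2\pi i l$, with $1\le j\le m$ and $l\in\mathbb Z$, that lie in $|s|\le23$. By (3), $|P|=\mathcal O(\gamma n)$, and so $45^{|P|}\lesssim1$. The function
$$G(s)=Q(ae^s)\prod_{\zeta\in P}(s-\zeta)$$
is holomorphic on $|s|\le22$. There is an absolute $c>0$ with $|e^z-1|\ge c\min(1,\operatorname{dist}(z,2\pi i\mathbb Z))$. Applying this to each term of $Q$ gives $|G|\le c^{-1}mX\,45^{|P|}\lesssim1$ on $|s|\le22$.

The points of $P$ of modulus less than one are real. On each side of $0$, the $k$th of them has modulus at least $k/Y$. Since $K!/Y^K\ge e^{-Y}$ for every $K\ge0$, we have
$$|G(0)|=a^{-1}\prod_{\zeta\in P\setminus\{0\}}|\zeta|\ge e^{-2Y}=X^{-24}.$$

We now apply Theorem 8 to $G/G(0)$. For a set of $\sigma\in[-1,1]$ of measure at least one, the segment $\sigma+i[-\pi,\pi]$ misses the exceptional discs. For these $\sigma$, we have $1/|Q|\lesssim1$ on the circle of radius $t=ae^\sigma$. These radii lie in $[e^{-T},1/2]$ and form a set of measure at least $1/X$. Since $m\rho=o(1/X)$, we can choose $t$ among them so that the annulus $\big||z|-t\big|<4\rho$ contains no point of $V$, no $a_j$ or $b_j$, and no zero of $Q$.

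Within distance $\rho$ of the circle $|z|=t$, we have $|Q|\le m/\rho$ and $|Q'/Q|\le m/\rho$. Put $\rho_1=\rho/(10m)\ge X^{-3}$. For $|w|=t$ and $|z-w|\le\rho_1$, we obtain
$$\left|\log\frac{Q(z)}{Q(w)}\right|\le\frac1{10},\qquad |Q(z)|\lesssim1,\qquad \frac1{|Q(z)|}\lesssim1. \tag{6}$$

*Step 4: Near equality in the triangle inequality.* Let $u=|Q|/Q$. By (4) and (5),
$$\int_{\mathbb C}\sum_i\big(|Q_i|-\operatorname{Re}(uQ_i)\big)=\int_{\mathbb C}\operatorname{Re}\big(u(Q-\widetilde Q)\big)\lesssim\epsilon^{1/2}. \tag{7}$$
Every summand on the left is nonnegative.

Let $g$ be the branch given by Step 1 at the point $t$. Continue it along $w=te^{i\theta}$ for $-\pi\le\theta\le\pi$. On each disc $D=D(w,\rho_1)$, the function
$$\psi=\frac{(Q\circ g)\,(g')^2}{Q}$$
is holomorphic. The summand of (7) that belongs to $g$ is $|Q|(|\psi|-\operatorname{Re}\psi)$. Moreover, $\int_D|Q||\psi|=\int_{g(D)}|Q|\lesssim1$.

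Since $(\operatorname{Im}\psi)^2\le2|\psi|(|\psi|-\operatorname{Re}\psi)$, the Cauchy–Schwarz inequality gives $\int_D|Q||\operatorname{Im}\psi|\lesssim\epsilon^{1/4}$. By (6) and the interior gradient estimate for the harmonic function $\operatorname{Im}\psi$,
$$|\psi'(w)|=\mathcal O\Big(\rho_1^{-3}\int_D|\operatorname{Im}\psi|\Big)\lesssim\epsilon^{1/4}.$$
By (2) and the bound on $Q'/Q$, we have $|\psi(t)-1|\lesssim\epsilon^{1/2}$. Integrating along the circle yields
$$|\psi(te^{i\theta})-1|\lesssim\epsilon^{1/4},\qquad -\pi\le\theta\le\pi. \tag{8}$$

*Step 5: The branch stays close to the identity.* From now on, we take $\gamma$ so small that each of the finitely many bounds $X^C\epsilon^{1/4}$ in (8) and below is at most $\epsilon^{1/5}/8$. Note that $\epsilon^{1/5}\le X^{-4}=o(\rho_1)$.

Continue a branch of $\sqrt Q$ along the circle and into the discs $D(w,\rho)$. Let $I\subset[-\pi,\pi]$ be the maximal interval around $\theta=0$ on which $|g(w)-w|\le\rho_1$. On $I$, define
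$$E=\int_w^{g(w)}\sqrt{Q(z)}\,dz,\qquad \chi=\frac{\sqrt{Q(g(w))}\,g'(w)}{\sqrt{Q(w)}},$$
where the integral is along the segment. The function $\chi$ is continuous, satisfies $\chi^2=\psi$, and is close to $1$ at $\theta=0$. Hence (8) implies $|\chi-1|\lesssim\epsilon^{1/4}$ on $I$.

We have $|E|\lesssim\epsilon$ at $\theta=0$, and
$$\frac{dE}{d\theta}=iw\,(\chi-1)\sqrt{Q(w)}.$$
Therefore $|E|\lesssim\epsilon^{1/4}$ on $I$. On the other hand, (6) gives $|E|\ge\frac12|Q(w)|^{1/2}|g(w)-w|$. Thus $|g(w)-w|\lesssim\epsilon^{1/4}$, and so $|g(w)-w|\le\epsilon^{1/5}/8<\rho_1$ on $I$. By continuity, $I=[-\pi,\pi]$.

Finally, (6) and (8) give $|g'(w)|\ge1/2$. By Koebe's one-quarter theorem, $g(D(w,\rho))$ contains $D(g(w),\rho/8)$. This last disc contains $w$, and $R$ maps it into $D(w,\rho)$, center to center. The Schwarz lemma gives
$$|R(w)-w|\le8|w-g(w)|\le\epsilon^{1/5},\qquad |w|=t.\qquad∎$$

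The lower bounds for specific functions now follow.

**Proof of Theorem 2(1) and Corollary 4.** Let $n=\log(1/\epsilon)$ be large.

*ReLU, $|x|$, Leaky ReLU, and ELU.* These functions satisfy $f(t)=t$ and $|f(-t)+t|\ge ct^2$ for $t\in[0,1]$ and some $c>0$. Suppose that $\operatorname{cv}(R)\le\gamma^2n^2$. Theorem 3 with $T=\gamma n$, evaluated at $z=-t$, gives
$$ce^{-n/10}\le ct^2\le|f(-t)+t|\le e^{-n}+e^{-n/5}.$$
This is false for large $n$.

*Roots.* If a rational function $S$ satisfies $|S(z)-z|<|z|$ on a circle $|z|=t$, then it winds once around the origin along that circle. It therefore cannot be the $p$th power of a rational function with $p\ge2$. So the conclusion of Theorem 3 fails for every such power.

If $R$ is within $\epsilon$ of $x^{1/p}$ on $[\ell,1]$, then $S=R^p$ is within $e^{-n/2}$ of the identity there. We apply Theorem 3 with $n/2$ in place of $n$ and $T=\log(1/\ell)$. Together with Lemma 1, this gives
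$$\operatorname{cv}(R)+2\ge\operatorname{cv}(S)>\tfrac12\gamma\,n\log(1/\ell).$$
This proves Corollary 4(2). The choice $\ell=\epsilon^{\gamma/2}$ completes the proof of Theorem 2(1).

*Real powers.* Subtracting $\epsilon$ from $R$, we may assume that $x^\alpha-2\epsilon\le R(x)\le x^\alpha$. Then $R$ maps $J=[e^{-n/4},1]$ into itself, and $|\log R(x)-\alpha\log x|\le4e^{-3n/4}$ on $J$. By induction,
$$|\log R^{\circ k}(x)-\alpha^k\log x|\le4e^{-3n/4}/(1-\alpha),\qquad x\in J.$$

Let $k=\mathcal O(n)$ be the least integer with $\alpha^k\le e^{-n/2}$, and let $p=\lfloor\alpha^{-k}\rfloor$. Then $p\le e^{n/2}/\alpha$ and $|p\alpha^k-1|\le e^{-n/2}$. Hence, the power $S=(R^{\circ k})^p$ is within $\mathcal O(e^{-n/4})\le e^{-n/5}$ of the identity on $J$. Theorem 3, with $n/5$ in place of $n$ and $T=\gamma n/5$, gives
$$k\operatorname{cv}(R)+2\ge\operatorname{cv}(S)>\gamma^2n^2/25.$$
Thus $\operatorname{cv}(R)=\Omega(n)$. ∎

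### A.2 Deferred proofs of Section 3.2

We begin with the first stage. The distortion is the classical transition map between the linearizing coordinates at two fixed points.

**Proof of Lemma 5.** For a positive integer $J$, set $\lambda=e^{2\pi/J}$, $\beta=(\lambda^\alpha-1)/(\lambda-1)$, and
$$r(x)=x+(\lambda-1)\frac{x(1+x)(1+\beta x)}{1+x^2}.$$
As $J\to\infty$, we have $\lambda\to1$ and $\beta\to\alpha$, so we can fix $J$ with $r'>0$ on $\mathbb R$. Since $r$ fixes $-1$ and $0$, it preserves $[-1,0]$. This proves the first estimate.

Next, $r'(0)=\lambda$, $r(x)=\lambda^\alpha x+\mathcal O(1)$ at infinity, and $r(x)>x$ for $x>0$. Koenigs' linearization theorem [12, §8] gives real analytic functions $\omega(y)=y+\mathcal O(y^2)$ near $0$ and $\kappa(y)=y+\mathcal O(1)$ near $\infty$ such that
$$\omega\circ r=\lambda\omega,\qquad\kappa\circ r=\lambda^\alpha\kappa.$$
Every orbit in $(0,\infty)$ tends to $\infty$ forward and to $0$ backward. These equations therefore extend $\omega$ and $\kappa$ to increasing analytic diffeomorphisms of $(0,\infty)$, and $\kappa(y)-y$ is bounded on the whole half-line.

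The map $\Psi=\kappa\circ\omega^{-1}$ satisfies $\Psi(\lambda x)=\lambda^\alpha\Psi(x)$. Since $\lambda^J=e^{2\pi}$, the function $\varphi(s)=\alpha^{-1}\log\Psi(e^s)$ belongs to $\mathcal D$. For $y>0$,
$$r^{\circ2N}(y)=\Psi(\lambda^{2N}\omega(y))+\mathcal O(1)=\lambda^{\alpha N}\Psi(\lambda^N\omega(y))+\mathcal O(1).$$
If $y=\lambda^{-N}x$ with $0<x\le B$, then $\lambda^N\omega(y)=x(1+\mathcal O(\lambda^{-N}))$. The second estimate follows because $\varphi$ is Lipschitz. ∎

For the second stage, let $S_\theta=\{s:|\operatorname{Im}s|<\theta\}$ and let $\|\cdot\|_\theta$ be the supremum norm on $S_\theta$. The next lemma realizes a small periodic displacement up to a quadratic error.

**Lemma 9.** *For each $0<\theta_0\le1$, there is a constant $C_0$ with the following property. Let $\theta\in[\theta_0/2,\theta_0]$, $0<d\le\theta_0/8$, and $0<\eta\le d^3/C_0$. Let $h$ be holomorphic on $S_{\theta+d}$, $2\pi$-periodic, and real on $\mathbb R$, with $\|h\|_{\theta+d}\le\eta$. Set $M=\lceil d^{-1}\log(1/\eta)\rceil$. Then, there is a map $\Gamma\in\mathcal D$, holomorphic on $S_{\theta-2d}$, such that:*

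1. *$\|\Gamma-\mathrm{id}-h\|_{\theta-2d}\le C_0\eta^2/d^5$, and $\Gamma'\le2$ on $\mathbb R$.*
2. *For each integer $N\ge1$, there is a chain $H_N$ of $2NM+1$ tame layers such that $\Gamma_N(s)=\log H_N(e^s)$ satisfies $|\Gamma_N-\mathrm{id}|\le1$ on $\mathbb R$ and $|\Gamma_N-\Gamma|\le e^{-\pi N}$ on $[-\pi N,\pi N]$.*

We call $\Gamma$ a *sweep of density $M$* and $\Gamma_N$ its truncation.

**Proof.** Here, $C$ denotes constants that depend only on $\theta_0$, and $C_0$ is chosen large in terms of them. For $j\in\mathbb Z$, let $\sigma_j=2\pi j/M$ and consider the layer
$$b_j(x)=x\left(1+\frac{c_je^{\sigma_j}x}{x^2-2e^{\sigma_j}x\cos\theta+e^{2\sigma_j}}\right),\qquad c_j\in\mathbb R.$$
We have $|b_j'-1|\le C|c_j|$ on $\mathbb R$, so $b_j$ is tame when $c_j$ is small. In the coordinate $s=\log x$, the layer becomes $\mathrm{id}+u_j$, where
$$u_j(s)=\log\big(1+c_jW(s-\sigma_j)\big),\qquad W(s)=\frac1{2(\cosh s-\cos\theta)}.$$

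The factorization $\cosh s-\cos\theta=2\sinh\frac{s+i\theta}2\sinh\frac{s-i\theta}2$ gives $|W(s)|\le Cd^{-1}e^{-|\operatorname{Re}s|}$ on $S_{\theta-d}$. A residue calculation gives
$$\widehat W(k)=\int_{\mathbb R}W(s)e^{-iks}\,ds=\frac{\pi\sinh((\pi-\theta)k)}{\sin\theta\,\sinh(\pi k)},$$
with the limiting value at $k=0$. Hence $C^{-1}e^{-\theta|k|}\le\widehat W(k)\le Ce^{-\theta|k|}$.

*Choice of the coefficients.* The Fourier coefficients of $h$ satisfy $|\hat h_k|\le\eta e^{-(\theta+d)|k|}$. Therefore, $\mu_k=\hat h_k/\widehat W(k)$ satisfies $|\mu_k|\le C\eta e^{-d|k|}$. We select
$$c_j=\frac{2\pi}M\sum_{|k|<M/2}\mu_ke^{ik\sigma_j}.$$
These numbers are real and $M$-periodic in $j$, and $|c_j|\le C\eta/(dM)$. In particular, the layers are tame.

The $l$th Fourier coefficient of the periodic function $\sum_jc_jW(s-\sigma_j)$ is $\mu_k\widehat W(l)$ if $l\equiv k\pmod M$ for some $|k|<M/2$, and is zero otherwise. It equals $\hat h_l$ for $|l|<M/2$ and is always at most $C\eta e^{-\theta|l|}$ in modulus. Thus,
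$$\Big\|\sum_jc_jW(\cdot-\sigma_j)-h\Big\|_{\theta-2d}\le C\eta\sum_{|l|\ge M/2}e^{-2d|l|}\le C\eta^2/d. \tag{9}$$

*Composition of the layers.* Fix $s\in S_{\theta-2d}$ and let $m_j=2\sup_{\zeta\in D(s,d)}|c_jW(\zeta-\sigma_j)|$. Then,
$$m_j\le\frac{C\eta}{d^2M}e^{-|\operatorname{Re}s-\sigma_j|},\qquad A:=\sum_jm_j\le\frac{C\eta}{d^2}\le\frac d4. \tag{10}$$
On $D(s,d)$, we have $|u_j|\le m_j$ and $|u_j-c_jW(\cdot-\sigma_j)|\le m_j^2$. Cauchy's estimate gives $|u_j'|\le2m_j/d$ on $D(s,d/2)$.

For a finite interval $I\subset\mathbb Z$, let $\Gamma_I$ be the composition of the maps $\mathrm{id}+u_j$ for $j\in I$, applied in increasing order of $j$. All the intermediate images of $s$ stay within $A$ of $s$. Consequently,
$$\Big|\Gamma_I(s)-s-\sum_{j\in I}u_j(s)\Big|\le\frac{2A^2}d,\qquad \frac12\le|\Gamma_I'(s)|\le\prod_j\Big(1+\frac{2m_j}d\Big)\le2. \tag{11}$$
If $I\subset I'$, comparing the two orbits of $s$ layer by layer gives
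$$|\Gamma_{I'}(s)-\Gamma_I(s)|\le2\sum_{j\notin I}m_j.$$

Hence, $\Gamma_I$ converges locally uniformly on $S_{\theta-2d}$ to a holomorphic map $\Gamma$ as $I$ exhausts $\mathbb Z$. The identity $\Gamma_{I+M}(s+2\pi)=\Gamma_I(s)+2\pi$ and the derivative bounds in (11) show that $\Gamma\in\mathcal D$. The first claim follows from (9), (10), and (11). For the second, take $I=[-NM,NM]$. By (10), when $|s|\le\pi N$ the omitted $m_j$ sum to at most $C\eta d^{-2}e^{-\pi N}\le e^{-\pi N}/2$. ∎

We now iterate this lemma. The last sweeps are the most expensive, so we reserve a fixed share of the strip for them.

**Proof of Proposition 6.** We first show that $\varphi^{-1}$ is within $\mathcal O(e^{-n})$ on $\mathbb R$ of a composition of $\mathcal O(\log n)$ sweeps whose densities sum to $\mathcal O(n)$.

*Maps near the identity.* Let $0<\theta_0\le1$ and suppose that $\|\varphi-\mathrm{id}\|_{\theta_0}\le\eta_0$, where $\eta_0$ is small in terms of $\theta_0$. Set $\eta_k=\eta_0^{(3/2)^k}$ and let $K$ be the least integer with $\eta_K\le e^{-n}$. Then $(3/2)^K=\mathcal O(n)$. For $0\le k<K$, define
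$$d_k=\frac{\theta_0}{32}\left(\frac1{(k+1)^2}+\frac1{(K-k)^2}\right),\qquad\theta_{k+1}=\theta_k-4d_k.$$
All the $\theta_k$ exceed $\theta_0/2$. Since $d_k\ge\theta_0/(32(k+1)^2)$, we can choose $\eta_0$, independently of $n$, so that $(C_0+1)\eta_k^{1/2}\le d_k^5$ for every $k$.

Let $\varphi_0=\varphi$, and suppose that $\varphi_k=\mathrm{id}+h_k\in\mathcal D$ with $\|h_k\|_{\theta_k}\le\eta_k$. We apply Lemma 9 with $h=-h_k$, $\theta=\theta_k-d_k$, $d=d_k$, and $\eta=\eta_k$, and we set $\varphi_{k+1}=\Gamma\circ\varphi_k$. The map $\varphi_k$ sends $S_{\theta_{k+1}}$ into $S_{\theta_k-3d_k}$, where $\Gamma$ is defined. On $S_{\theta_{k+1}}$, Cauchy's estimate gives
$$|\varphi_{k+1}(s)-s|\le|h_k(s)-h_k(s+h_k(s))|+\frac{C_0\eta_k^2}{d_k^5}\le\frac{(C_0+1)\eta_k^2}{d_k^5}\le\eta_{k+1}.$$
Since $|\varphi_K-\mathrm{id}|\le e^{-n}$, the composition of the $K$ sweeps is within $e^{-n}$ of $\varphi^{-1}$ on $\mathbb R$. Their densities sum to
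$$\sum_{k<K}\left\lceil\frac{\log(1/\eta_k)}{d_k}\right\rceil=\mathcal O\Big(\sum_{k<K}(K-k)^2(3/2)^k\Big)=\mathcal O\big((3/2)^K\big)=\mathcal O(n).$$

*General maps.* For $\tau\in[0,1]$, let $\Phi_\tau=(1-\tau)\,\mathrm{id}+\tau\varphi\in\mathcal D$. By the analytic inverse function theorem and compactness, the periodic functions $(\varphi-\mathrm{id})\circ\Phi_\tau^{-1}$ are holomorphic and uniformly bounded on a common strip $S_{\theta_0}$. We have $\varphi=\psi_J\circ\cdots\circ\psi_1$, where
$$\psi_i=\Phi_{i/J}\circ\Phi_{(i-1)/J}^{-1}=\mathrm{id}+\frac1J(\varphi-\mathrm{id})\circ\Phi_{(i-1)/J}^{-1}.$$
For a large $J$ that depends only on $\varphi$, the previous case applies to each $\psi_i$. The maps $\psi_i^{-1}$ are fixed and Lipschitz, so composing their approximations gives an error of $\mathcal O(e^{-n})$.

*Truncation.* Let $K'=\mathcal O(\log n)$ be the total number of sweeps, and replace each by its truncation with $N=n$. Starting from $|s|\le n$, all the intermediate values have modulus at most $n+K'\le\pi n$. Each sweep is $2$-Lipschitz on $\mathbb R$, so the additional error is at most $2^{K'}e^{-\pi n}=\mathcal O(e^{-n})$. The number of layers is the sum of $2nM+1$ over the sweeps, which is $\mathcal O(n^2)$. ∎

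It remains to join the two stages.

**Proof of Theorem 7.** Take $\lambda$ and $\varphi$ from Lemma 5, and let $H$ be the chain from Proposition 6, with $L=\mathcal O(n^2)$ layers. Choose $N=\mathcal O(n^2)$ such that $\lambda^N\ge\max(2^L,e^n)$, and define
$$R=\Psi_N\circ H.$$
After absorbing the scalings into adjacent layers, $R$ is a chain of $L+2N=\mathcal O(n^2)$ increasing layers of type at most $(3,2)$ without real poles. Put $\delta=e^{-\min(\alpha,1)n}$.

On $[e^{-n},1]$, the function $H$ is positive and bounded independently of $n$, and $\varphi(\log H(x))=\log x+\mathcal O(e^{-n})$. Lemma 5 then gives $R(x)=x^\alpha+\mathcal O(\delta)$ on this interval.

Since the layers of $H$ are tame, $-\lambda^N\le H(-1)\le0$. For $x\in[-1,e^{-n}]$, monotonicity and Lemma 5 give
$$-e^{-\alpha n}\le R(-1)\le R(x)\le R(e^{-n})=\mathcal O(\delta),$$
while $0\le\mathrm{ReLU}(x)^\alpha\le\delta$. Hence $\|R-\mathrm{ReLU}^\alpha\|_\infty=\mathcal O(\delta)$ on $[-1,1]$. This is at most $\epsilon$ for a suitable $n=\mathcal O(\log(1/\epsilon))$. ∎
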